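# On Parameter Free Goodness-of-fit Testing for Ergodic Diffusions: a Converse Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Cramér–von Mises statistics for an ergodic diffusion with parametric drift are considered. One uses the local time estimator, the other uses the empirical distribution function, and the parameter is estimated by maximum likelihood. Their limit laws are known to be parameter free when the parameter is a shift. We prove a converse for the pair. In a regular family of smooth drifts with finitely many zeros, the joint limit law is parameter free only if the family is a shift family. If the statistics may be multiplied by functions of the estimator, a scale parameter can be added, and nothing else. For analytic drifts, the joint limit law determines the drift up to shift and reflection.

## 1 Introduction

We ask which parametric hypotheses on an ergodic diffusion lead to Cramér–von Mises statistics that are asymptotically parameter free (APF). This means that the limit law under the hypothesis is the same for all values of the parameter, so that one table of thresholds serves the whole family.

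For independent observations, estimating a parameter changes the limit of the Cramér–von Mises statistic. The new limit generally depends on the true value, but it does not for shift and scale families (Darling [3]).

For ergodic diffusions, Negri and Zhou [11] studied two statistics $\delta_T$ and $\Delta_T$, recalled below, and proved that they are APF when the drift is $S_*(x-\vartheta)$. Kutoyants [10] obtained APF tests for the drifts $-\beta\,\mathrm{sgn}(x-\alpha)|x-\alpha|^\gamma$, using weighted statistics normalized by functions of the estimator, and asked for other models with APF tests. Kleptsyna and Kutoyants [8] treated general families by transforming the empirical process, which gives a different statistic. These works give sufficient conditions. We know of no earlier necessary condition.

We show that the pair $(\delta_T,\Delta_T)$ is APF only for shift families. The key fact is that the process in $\delta_T$ is the derivative of the process in $\Delta_T$. Because of this, the joint Laplace transform of the limits encodes the spectrum of a semiclassical operator with symbol $\xi^2/f(x)+\xi^{-2}$, where $f$ is the invariant density. The estimation of the parameter changes this spectrum by less than any power of the semiclassical parameter.

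Recovering a potential well from two terms of a semiclassical expansion is an idea of Gurarie [6] and Colin de Verdière [2]; see also Guillemin and Wang [5]. Our Lemma 3.6 and the end of Section 4 adapt the argument of [2]. For several wells, [2] requires genericity conditions on the critical values, the periods and the symmetries. These cannot be assumed along an arbitrary statistical family, so we separate the wells by an arithmetic argument (Lemma 3.5).

## 2 Main Results

Under the hypothesis we observe the stationary solution of
$$dX_t=S(\vartheta,X_t)\,dt+dW_t,\qquad 0\le t\le T,$$
where $\vartheta$ belongs to a bounded connected open set $\Theta\subset\mathbb R^d$. A dot denotes differentiation in $\vartheta$. We assume the following conditions throughout.

$\mathcal A_0$. *There are $A,\gamma>0$ such that $\mathrm{sgn}(x)S(\vartheta,x)\le-\gamma$ for all $|x|\ge A$ and all $\vartheta$.*

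$\mathcal R$. *The function $S$ is $C^\infty$, and $S,\dot S,\ddot S$ have polynomial majorants in $x$, uniformly in $\vartheta$. The matrix $I(\vartheta)=\mathbf E_\vartheta\,\dot S\dot S^\top(\vartheta,X_0)$ is uniformly nondegenerate. For each $\nu>0$, locally uniformly in $\vartheta$,*
$$\inf_{|\theta-\vartheta|>\nu}\mathbf E_\vartheta\big(S(\theta,X_0)-S(\vartheta,X_0)\big)^2>0 .$$

$\mathcal Z$. *For each $\vartheta$, the function $S(\vartheta,\cdot)$ has finitely many zeros.*

For drifts analytic in $x$, condition $\mathcal Z$ follows from $\mathcal A_0$.

Let $f(\vartheta,x)\propto\exp\{2\int_0^xS(\vartheta,y)dy\}$ be the invariant density and $F(\vartheta,x)$ its distribution function. Let $\hat F_T(x)=T^{-1}\int_0^T\mathbb 1_{\{X_t<x\}}dt$, let $\hat f_T=\hat F_T'$ be the local time estimator, and let $\hat\vartheta_T$ be the maximum likelihood estimator. The statistics of [11] are
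$$\delta_T=T\int\big(\hat f_T(x)-f(\hat\vartheta_T,x)\big)^2dx,\qquad 
\Delta_T=T\int\big(\hat F_T(x)-F(\hat\vartheta_T,x)\big)^2dx .$$
By Lemma 3.1 they converge jointly in law to a pair $(\delta(\vartheta),\Delta(\vartheta))$.

**Theorem 2.1.** *The following statements are equivalent.*

1. *The law of $(\delta(\vartheta),\Delta(\vartheta))$ does not depend on $\vartheta$.*
2. *The statistic $\delta_T+\kappa\Delta_T$ is APF for infinitely many $\kappa\ge0$.*
3. *$S(\vartheta,x)=S_*(x-m(\vartheta))$ for some functions $S_*$ and $m$, and $d=1$.*

The proof is in Section 3. The invariant density may have any finite number of modes, and they may be degenerate or of equal height.

The second result compares two unrelated hypotheses.

**Theorem 2.2.** *Consider two families satisfying the conditions above, possibly of different dimensions. Fix a parameter value in each, and let $S$ and $\tilde S$ be the corresponding drifts. Suppose that $S$ is real analytic, and that either $\tilde S$ is real analytic or $S$ has only one zero. If the two joint limit laws coincide, then for some $m\in\mathbb R$*
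$$\tilde S(x)\equiv S(x-m)\qquad\text{or}\qquad \tilde S(x)\equiv-S(m-x).$$

The proof is in Section 4. Shifts and reflections leave the joint law unchanged. Hence, for analytic $S_*$ in the model of [11], the joint limit law is a complete invariant of $S_*$ modulo these two operations.

Normalized statistics are treated in Section 5. All our converse statements concern the joint law. We make no such claim for either statistic alone.

## 3 Proof of Theorem 2.1

We first identify the limit. Fix $\vartheta$, omit it from the notation, and write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. As in [11], put
$$M(y,x)=2f(x)\frac{\mathbb 1_{\{y>x\}}-F(y)}{f(y)},\qquad H(y,x)=2\frac{F(x\wedge y)-F(x)F(y)}{f(y)} .$$
Let $y\ge A$. By $\mathcal A_0$, for $x<y$ we have $|M|\le f(x)/\gamma$ and $|H|\le F(x)/\gamma$, while for $x\ge y$ both kernels are $O(e^{-2\gamma(x-y)})$. The case $y\le-A$ is symmetric. Therefore
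$$\|M(y,\cdot)\|^2+\|H(y,\cdot)\|^2\le C(1+|y|),\qquad y\in\mathbb R,\tag{3.1}$$
and the operators
$$V\phi(x)=\int M(y,x)\sqrt{f(y)}\,\phi(y)\,dy,\qquad U\phi(x)=\int H(y,x)\sqrt{f(y)}\,\phi(y)\,dy$$
are Hilbert–Schmidt. Differentiation shows that $u=U\phi$ satisfies
$$u'=V\phi,\qquad u''-2Su'=-2\sqrt f\,\phi .\tag{3.2}$$
In particular $V$ is injective. The homogeneous equation has the solutions $C_1+C_2F$, and only the zero solution is in $L^2$. So every $u\in C_0^\infty$ equals $U\phi$, with $\phi$ given by (3.2).

Let $\mathcal N$ be the span of the components of $\dot S\sqrt f$, and let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. For a Hilbert–Schmidt operator with kernel $K(x,y)$, write $K[W]=\int K(\cdot,y)\,dW(y)$, where $W$ is a two-sided Wiener process.

**Lemma 3.1.** *We have $(\delta_T,\Delta_T)\Rightarrow(\delta,\Delta)=\big(\|V\Pi[W]\|^2,\|U\Pi[W]\|^2\big)$.*

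**Proof.** This is the joint form of the convergence in [11, 8]. Put $K(y)=(M(y,\cdot),H(y,\cdot))\in L^2\oplus L^2$. By [9, Theorems 4.6, 4.11 and 2.8], also recalled in [8, Section 2],
$$\sqrt T(\hat f_T-f,\hat F_T-F)=\frac1{\sqrt T}\int_{X_0}^{X_T}K(y)\,dy-\frac1{\sqrt T}\int_0^TK(X_t)\,dW_t,$$
$$\sqrt T(\hat\vartheta_T-\vartheta)=\frac{I^{-1}}{\sqrt T}\int_0^T\dot S(X_t)\,dW_t+o_P(1).$$
The ordinary integral is $o_P(1)$ by (3.1) and stationarity. The martingale central limit theorem applies jointly to the score and to any finite-dimensional projection of the Itô integral of $K$. By the Itô isometry and (3.1), the part left out by the projection can be made small in mean square, uniformly in $T$. So the left-hand sides converge jointly to $-(V[W],U[W])$ and $I^{-1}\int\dot S\sqrt f\,dW$.

Differentiating $F''=2SF'$ in $\vartheta$ and comparing with (3.2) gives $\dot F=-U(\dot S\sqrt f)$ and $\dot f=-V(\dot S\sqrt f)$. Also $\ddot f$ and $\ddot F$ are $O(e^{-\gamma|x|})$, uniformly in $\vartheta$. By Taylor's formula, the processes with estimated parameter converge in $L^2\oplus L^2$ to $-(V\Pi[W],U\Pi[W])$. ∎

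For a shift family this gives formulas (2.4) and (2.6) of [11], except that the terms containing $1/I$ must carry a plus sign. The sign does not affect the APF conclusion of [11].

We now work in a slightly wider setting. A *model* is a triple $(S,\mathcal N,c)$. Here $S$ is a smooth drift with a polynomial majorant satisfying $\mathcal A_0$ and $\mathcal Z$, the space $\mathcal N\subset L^2\cap C^\infty$ is finite-dimensional, and $c>0$. The *law of the model* is that of $c\,(\|V\Pi[W]\|^2,\|U\Pi[W]\|^2)$. Only Section 5 needs $c\ne1$. From now on we absorb $\sqrt c$ into $U$ and $V$, and put
$$a=\frac1{cf},\qquad r=2\sqrt a,\qquad\text{so that}\quad S=-\frac{r'}r .$$
For $v=V\phi$, equation (3.2) gives
$$4\|\phi\|^2=Q(v):=\int a\,(v'-2Sv)^2dx .$$
For $h>0$ define
$$\lambda_n(h)=\inf_{\substack{\mathcal L\subset\mathcal N^\perp\\ \dim\mathcal L=n}}\ \max_{0\ne\phi\in\mathcal L}\frac{4h^2\|\phi\|^2+h^{-2}\|U\phi\|^2}{\|V\phi\|^2}.\tag{3.3}$$

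**Lemma 3.2.** *The law of a model determines $\lambda_n(h)$ for all $n$ and $h$.*

**Proof.** On $\mathcal N^\perp$ put $\Gamma_1=\Pi V^*V\Pi$, $\Gamma_2=\Pi U^*U\Pi$ and $B=4h^2+h^{-2}\Gamma_2$. For $s\ge0$,
$$\Big(\mathbf E\exp\Big\{-\frac{s\,\delta}{8h^2}-\frac{\Delta}{8h^4}\Big\}\Big)^{-2}
=\det\Big(1+\frac{\Gamma_2}{4h^4}\Big)\det\big(1+sB^{-1/2}\Gamma_1B^{-1/2}\big).$$
By the min–max principle, the last factor is the entire function $\prod_n(1+s/\lambda_n(h))$. Its zeros give the $\lambda_n(h)$. ∎

We need three standard facts of semiclassical analysis. Let $D=-i\,d/dx$. Let $P_h$ be the self-adjoint operator with real $h$-Weyl symbol $p_0+h^2p_2$. Suppose that $p_0$, $p_2$ and all their derivatives are $O(1+\xi^2)$, that $1+p_0\ge C^{-1}(1+\xi^2)$, and that $p_0\ge\Lambda$ outside a compact set. Let $E<\Lambda$. For small $h$ the spectrum in $(-\infty,E]$ is discrete, and the following statements hold as $h\to0$. The notation $O(h^\infty)$ means $O(h^k)$ for every $k$.

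**(F1)** *Localization* [4, Chapters 8–9]. Let $g_1,g_2$ be bounded with all their derivatives, and let $g_1(x)g_2(\xi)$ vanish near $\{p_0\le E\}$. Then $g_1(x)g_2(hD)\psi=O(h^\infty)$ in every Sobolev norm, uniformly over unit vectors $\psi$ in the spectral subspace of $(-\infty,E]$.

**(F2)** *Weyl's law* [4, Chapter 9]. If $E$ is a regular value of $p_0$, then $2\pi h$ times the number of eigenvalues not exceeding $E$ tends to the area of $\{p_0\le E\}$.

**(F3)** *Bohr–Sommerfeld rule* ([7], [1]; for several components see also [12, Theorem 6.1]). Let $E$ be a regular value, and let the components of $\{p_0\le E\}$ be discs. For $y$ near $E$ and each component $\Omega(y)$ of $\{p_0\le y\}$, put
$$\Phi_0(y)=\iint_{\Omega(y)}dx\,d\xi,\qquad 
\Phi_2(y)=-\partial_y\iint_{\Omega(y)}p_2\,dx\,d\xi-\frac1{24}\,\partial_y^2\iint_{\Omega(y)}\det p_0''\,dx\,d\xi ,\tag{3.4}$$
where $p_0''$ is the Hessian. Near $E$, and up to errors $O(h^3)$, the spectrum is the union over the components of the solutions $y$ of
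$$\Phi_0(y)+h^2\Phi_2(y)\in2\pi h\,(\mathbb Z+\tfrac12).$$

These facts do not apply directly to (3.3). The coefficient $a$ grows at least exponentially, the symbol
$$p(x,\xi)=a(x)\xi^2+\xi^{-2}$$
is singular, and $\phi$ is constrained. The next lemma removes all three obstacles.

**Lemma 3.3.** *For every $\Lambda>0$ there is an operator $P_h$ as above such that $\{p_0<\Lambda\}=\{p<\Lambda\}$, and on this set*
$$p_0=p,\qquad p_2=\tfrac14a''+2aS'.$$
*Its min–max values $\mu_n(h)$ satisfy $\mu_n(h)\le\lambda_n(h)$ for all $n$. For each $E<\Lambda$ we have $\lambda_n(h)=\mu_n(h)+O(h^\infty)$, uniformly over those $n$ with $\mu_n(h)\le E$.*

**Proof.** *Construction and lower bound.* Choose $R\ge A$ such that $a\ge4\Lambda^2$ for $|x|\ge R$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $[-R,R]$ and to $1$ for $|x|\ge R+1$.

Let $v=V\phi$, $w=\sqrt a\,v$ and $\sigma=\mathrm{sgn}\,x$. For $|x|\ge A$,
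$$a(v'-2Sv)^2=(w'-Sw)^2\ge2\gamma\sigma w(w'-Sw)-\gamma^2w^2\ge\gamma\sigma(w^2)'+\gamma^2w^2 .$$
Multiply by $\chi$ and integrate by parts over a large symmetric interval. The boundary terms are nonnegative, so in the limit
$$\int\chi a(v'-2Sv)^2dx\ge\int(\gamma^2\chi-\gamma\sigma\chi')\,a\,v^2dx .\tag{3.5}$$
In particular $\int av^2dx<\infty$. We also have, pointwise,
$$\tfrac12\chi a(v'-2Sv)^2\ge\Lambda^2\chi\,(v'^2-8S^2v^2).\tag{3.6}$$

In $Q(v)$ split $a=(1-\chi)a+\frac12\chi a+\frac12\chi a$. Expand the square and integrate by parts in the first term, and use (3.5) and (3.6) for the other two. This gives $v\in H^1$ and $Q(v)\ge\int(\alpha v'^2+\beta_0v^2)dx$, where
$$\alpha=(1-\chi)a+\Lambda^2\chi,$$
$$\beta_0=2\big((1-\chi)aS\big)'+4(1-\chi)aS^2-8\Lambda^2\chi S^2+\tfrac12(\gamma^2\chi-\gamma\sigma\chi')a .$$
On $[-R,R]$ we have $\alpha=a$ and $\beta_0=2aS'$. For large $|x|$ we have $\beta_0>0$, since $a$ grows at least exponentially and $S$ at most polynomially. Hence there is $\beta\in C_0^\infty$ with $\beta\le\beta_0$ and $\beta=2aS'$ on $[-R,R]$.

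Put $\varepsilon=\Lambda^{-1/2}$. Take a smooth even function $g(\xi)\le\xi^{-2}$ that equals $\xi^{-2}$ for $|\xi|\ge\varepsilon$ and is at least $\Lambda$ for $|\xi|\le\varepsilon$. Define
$$P_h=hD\,\alpha\,hD+g(hD)+h^2\beta .$$
Its symbol has $p_0=\alpha\xi^2+g$ and $p_2=\alpha''/4+\beta$. Both $p_0$ and $p$ are at least $\Lambda$ when $|x|\ge R$ or $|\xi|\le\varepsilon$, and they agree elsewhere. This proves the statements about the symbol.

Since $(U\phi)'=v$, Plancherel's formula gives $h^{-2}\|U\phi\|^2\ge\langle g(hD)v,v\rangle$. So the numerator in (3.3) is at least the quadratic form of $P_h$ at $v$. As $V$ is injective, $\lambda_n\ge\mu_n$.

*Upper bound.* Take a real $\chi_1\in C_0^\infty(-R,R)$ and a real even $\chi_2\in C_0^\infty(\{|\xi|>\varepsilon\})$, equal to $1$ near the two projections of the compact set $\{p\le E\}$. Put $q(\xi)=\chi_2(\xi)/(i\xi)$. Suppose $\mu_n\le E$, and let $\psi$ be a real unit vector in the span of the first $n$ eigenfunctions of the real operator $P_h$. Set
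$$u_0=h\,q(hD)\psi,\qquad u=\chi_1u_0,\qquad\phi=-\tfrac12\sqrt a\,(u''-2Su').$$
Then $u=U\phi$ and $u_0'=\chi_2(hD)\psi$. By (F1), both $u-u_0$ and $u'-\psi$ are $O(h^\infty)$ in every Sobolev norm, and
$$h^{-2}\|u\|^2=\langle g(hD)\psi,\psi\rangle+O(h^\infty).$$
Since $u$ is supported in $(-R,R)$, we have $Q(u')=\int(\alpha u''^2+\beta u'^2)dx$. Thus the quotient in (3.3), evaluated at $\phi$, equals $\langle P_h\psi,\psi\rangle+O(h^\infty)$.

It remains to meet the constraint. For $\eta\in\mathcal N$, integration by parts gives $\langle\phi,\eta\rangle=\langle u_0,\eta_1\rangle$, where $\eta_1\in C_0^\infty$ does not depend on $h$ or $\psi$. The Fourier transform of $u_0$ vanishes on $[-\varepsilon/h,\varepsilon/h]$, and that of $\eta_1$ decreases rapidly. Hence $\|\phi-\Pi\phi\|=O(h^\infty)$.

As $U$ and $V$ are bounded, $V\Pi\phi=\psi+O(h^\infty)$. So the linear map $\psi\mapsto\Pi\phi$ is injective for small $h$, and the quotient is at most $\mu_n+O(h^\infty)$ on its range. ∎

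We next compute the quantities (3.4). Since
$$p=\big(\sqrt a\,|\xi|-1/|\xi|\big)^2+r(x),$$
the functions $p$ and $r$ have the same critical values. By $\mathcal Z$ there are finitely many of them.

For a regular value $E$, call a component $J$ of $\{r<E\}$ a *well of height $E$*. Over its closure lie two discs of $\{p\le E\}$, exchanged by $\xi\mapsto-\xi$. Write $\Phi(J)=(\Phi_0(J),\Phi_2(J))$ for their common values (3.4) at $y=E$. If $(e,E]$ contains no critical value and $e<y<E$, then
$$J_y:=J\cap\{r<y\}=(x_-(y),x_+(y))$$
is a single well of height $y$. For regular $t<E$ put
$$N^J_{1}(t)=\sum_{x\in J,\ r(x)=t}|r'(x)|,\qquad N^J_{-1}(t)=\sum_{x\in J,\ r(x)=t}|r'(x)|^{-1}.$$
Finally, define
$$\mathcal JG(y)=\int_0^yG(t)\,dt,\qquad \mathcal TG(y)=\int_0^yG(t)\sqrt{y-t}\,dt.$$
These operators commute and $\mathcal T^2=\frac\pi4\mathcal J^3$. So $\mathcal T$ is injective on $L^1(0,E)$.

**Lemma 3.4.** *For $e<y<E$ as above,*
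$$\Phi_0(J_y)=2\,\mathcal T(N^J_{-1}/t)(y),$$
$$\Phi_2(J_y)=-\frac16\,\partial_y^3\,\mathcal T\Big(tN^J_1-\frac{21}4\mathcal JN^J_1+\frac{27}4\mathcal J^2(N^J_1/t)\Big)(y).$$

**Proof.** Put $\omega=\sqrt{y-r(x)}$. Over $x\in J_y$, the upper disc is an interval $[\xi_-,\xi_+]$ with $\xi_+-\xi_-=2\omega/r$ and $\xi_+\xi_-=2/r$. On this interval
$$\int d\xi=\frac{2\omega}r,\qquad\int\xi^{-2}d\xi=\omega,\qquad\int\xi^2d\xi=\frac{8\omega^3}{3r^3}+\frac{4\omega}{r^2}.$$
The substitution $t=r(x)$ gives the formula for $\Phi_0$.

From $a=r^2/4$ and $S=-r'/r$ we get
$$p_2=\frac{5r'^2-3rr''}8,\qquad\det p''=\frac{r^2}4(rr''-3r'^2)\,\xi^2+3(r'^2+rr'')\,\xi^{-2}.$$
Therefore
$$\int p_2\,d\xi=\Big(\frac{5r'^2}{4r}-\frac{3r''}4\Big)\omega,\qquad
\int\det p''\,d\xi=\frac23\Big(r''-\frac{3r'^2}r\Big)\omega^3+4rr''\omega .$$
Since $\partial_y\omega^3=\frac32\omega$, it follows that
$$\Phi_2=\partial_y\int_{J_y}\Big(\frac{17}{24}r''-\frac{9r'^2}{8r}\Big)\omega\,dx-\frac16\,\partial_y^2\int_{J_y}rr''\omega\,dx .$$
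Integration by parts gives
$$\int r''\omega\,dx=\partial_y\int r'^2\omega\,dx,\qquad \int rr''\omega\,dx=\partial_y\int rr'^2\omega\,dx-\int r'^2\omega\,dx.$$
Substituting $t=r(x)$ again,
$$\Phi_2=-\tfrac98\,\partial_y\mathcal T(N_1^J/t)+\tfrac78\,\partial_y^2\mathcal TN_1^J-\tfrac16\,\partial_y^3\mathcal T(tN_1^J),$$
which is the stated formula. ∎

The numbers $\lambda_n(h)$ mix the contributions of all the wells. The next lemma separates them. Tildes refer to a second model.

**Lemma 3.5.** *Suppose that two models have the same law. Then $r$ and $\tilde r$ have the same critical values. Moreover, for every well $J$ of $r$ there are a well $\tilde J$ of $\tilde r$, of the same height, and a positive odd integer $\rho$ such that $\Phi(\tilde J)=\rho\,\Phi(J)$.*

**Proof.** Let $N_{-1}$ be the sum defined above, taken over the whole line. By Lemma 3.3 and (F2), for regular $E$,
$$\pi h\,\#\{n:\lambda_n(h)\le E\}\longrightarrow2\,\mathcal T(N_{-1}/t)(E).$$
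So by Lemma 3.2 the law determines $N_{-1}$ almost everywhere. The critical values are exactly the points near which $N_{-1}$ is not essentially bounded. This proves the first claim.

Let $J$ have height $E$, and take $\Lambda>E$. For large $n$, let $h_n\to0$ solve
$$\Phi_0(J)+h_n^2\Phi_2(J)=2\pi h_n(n+\tfrac12).$$
Since $\partial_y\Phi_0>0$, (F3) gives an eigenvalue of $P_{h_n}$ within $O(h_n^3)$ of $E$. By Lemmas 3.2 and 3.3, the same is true of $\tilde P_{h_n}$. By (F3) again, some well $\tilde J$ of height $E$, depending on $n$, satisfies
$$\rho\,(n+\tfrac12)+\tau h_n\in\mathbb Z+\tfrac12+O(h_n^2),\tag{3.7}$$
where
$$\rho=\frac{\Phi_0(\tilde J)}{\Phi_0(J)}>0,\qquad\tau=\frac{\Phi_2(\tilde J)-\rho\,\Phi_2(J)}{2\pi}.$$

Let $k$ be the number of wells of $\tilde r$ of height $E$. Let $L$ be a common denominator of those ratios $\rho$ that are rational, with $L=1$ if there are none. Among any $k+1$ consecutive large multiples of $L$, two have the same well. Hence there are a fixed $\tilde J$ and a fixed $j\in\{1,\dots,k\}$ such that (3.7) holds at both $n$ and $n+jL$ for infinitely many multiples $n$ of $L$.

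Subtracting and letting $n\to\infty$ gives $\rho jL\in\mathbb Z$. So $\rho$ is rational, and $\rho n\in\mathbb Z$ by the choice of $L$. Along this sequence, (3.7) becomes
$$\tfrac12(\rho-1)+\tau h_n\in\mathbb Z+O(h_n^2).$$
Thus $\rho$ is an odd integer and $\tau=0$. ∎

We now invert the formulas of Lemma 3.4, one interval of regular values at a time.

**Lemma 3.6.** *Let $J$ and $\tilde J$ be wells of height $E$ in two models, neither of which has a critical value in $(e,E]$. Suppose that $N^J_{\pm1}=N^{\tilde J}_{\pm1}$ almost everywhere on $(0,e)$, and that $\Phi(J_y)=\Phi(\tilde J_y)$ for $e<y<E$. Then $N^J_{\pm1}=N^{\tilde J}_{\pm1}$ on $(e,E)$.*

**Proof.** The injectivity of $\mathcal T$ gives $N^J_{-1}=N^{\tilde J}_{-1}$. Put $\nu=N_1^J-N_1^{\tilde J}$. We claim that for some constant $\nu_0$,
$$\nu(y)=\nu_0+o(\sqrt{y-e}),\qquad y\downarrow e .\tag{3.8}$$

Let $x_\pm^0=\lim_{y\downarrow e}x_\pm(y)$. If $r'(x_\pm^0)\ne0$, then $|r'(x_\pm(y))|=|r'(x_\pm^0)|+O(y-e)$. If $r'(x^0_\pm)=0$, then
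$$r'(x_\pm(y))^2=2\int_e^yr''(x_\pm(t))\,dt=2\big(r''(x_\pm^0)+o(1)\big)(y-e).\tag{3.9}$$
There are two cases. Both wells fall in the same one, because the case depends only on whether $N_{-1}^J$ vanishes on $(0,e)$.

*Case $\min_Jr<e$.* Here $x_-^0<x_+^0$ and $r\le e$ between these points, so neither is a strict local minimum. Hence $r''(x^0_\pm)=0$ whenever (3.9) applies. Both $N_1^J$ and $N_1^{\tilde J}$ then have the form (3.8).

*Case $\min_Jr=e$.* By $\mathcal Z$, $x_-^0=x_+^0=:x^0$. From (3.9),
$$\frac{N_1^J(y)}{\sqrt{y-e}}\to2\sqrt{2r''(x^0)},\qquad\sqrt{y-e}\;N_{-1}^J(y)\to\sqrt{2/r''(x^0)}\in(0,\infty].$$
The second limit is the same for both wells, so the first is too. This proves (3.8).

Now put $G=t\nu-\frac{21}4\mathcal J\nu+\frac{27}4\mathcal J^2(\nu/t)$. It vanishes below $e$, and $G(y)=e\nu_0+o(\sqrt{y-e})$ as $y\downarrow e$. Therefore
$$\mathcal TG(y)=\tfrac23\,e\,\nu_0\,(y-e)^{3/2}+o\big((y-e)^2\big).$$
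By Lemma 3.4, $\mathcal TG$ is a polynomial of degree at most two on $(e,E)$. The only such polynomial with this expansion is zero. So $G=0$, and Gronwall's inequality gives $\nu=0$. ∎

**Lemma 3.7.** *Let models indexed by $\vartheta\in\Theta$ all have the same law. Suppose that $r(\vartheta,x)$ and all its $x$-derivatives are jointly continuous, and that $r(\vartheta,x)\to\infty$ as $|x|\to\infty$, locally uniformly in $\vartheta$. Then the functions $r(\vartheta,\cdot)$ are translates of one another.*

**Proof.** By Lemma 3.5, the critical values $e_1<\dots<e_k$ do not depend on $\vartheta$. Put $e_{k+1}=\infty$. For regular $y$, let $x_1(\vartheta,y)<x_2(\vartheta,y)<\cdots$ be the roots of $r(\vartheta,x)=y$. By the implicit function theorem and the connectedness of $\Theta$, the roots are continuous and their number does not depend on $\vartheta$.

Roots at different levels never meet, so their order does not depend on $\vartheta$. Nor do the inclusions between the wells $J_i(\vartheta,y)=(x_{2i-1},x_{2i})$.

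The vector $\Phi(J_i(\vartheta,y))$ is continuous in $\vartheta$, because the discs in (3.4) are bounded by regular level curves. By Lemma 3.5 it takes countably many values. It is therefore constant in $\vartheta$.

We show by induction on $j$ that for $E\in(e_j,e_{j+1})$, the functions $N_{\pm1}^{J_i(\vartheta,E)}$ do not depend on $\vartheta$. For $j=1$ they vanish below $e_1$. For $j>1$ and any $E'\in(e_{j-1},e_j)$, their restrictions to $(0,E')$ are sums over the wells of height $E'$ contained in $J_i(\vartheta,E)$. So in both cases they are independent of $\vartheta$ on $(0,e_j)$. Lemma 3.6 extends this to $(e_j,E)$.

It follows that the two values of $|r'|$ at the ends of $J_i(\vartheta,y)$ have a sum $N_1$ and a product $N_1/N_{-1}$ that are independent of $\vartheta$. Each of them takes at most two values and is continuous, hence constant. Thus $\partial_yx_i(\vartheta,y)$ does not depend on $\vartheta$.

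Fix $\vartheta_0$ and $\vartheta$. The map $x_i(\vartheta_0,y)\mapsto x_i(\vartheta,y)$, taken over all $i$ and all regular $y$, is an increasing bijection with derivative $1$. By $\mathcal Z$, its domain and range are complements of finite sets. It therefore extends continuously to $\mathbb R$ and is a translation. ∎

**Proof of Theorem 2.1.** *1 ⇒ 3.* Apply Lemma 3.7 with $c=1$. Its assumptions follow from $\mathcal A_0$ and $\mathcal R$. Since $S=-r'/r$, we obtain $S(\vartheta,x)=S_*(x-m(\vartheta))$. Up to a constant, $m$ is the mean of the invariant law, so it is $C^1$. Then $\dot S=-\dot m\,S_*'(x-m)$, and the nondegeneracy of $I$ forces $d=1$.

*3 ⇒ 2.* As above, $m$ is $C^1$, and $\dot m\ne0$. The space $\mathcal N$ and the kernels of $U$ and $V$ are then translates by $m(\vartheta)$ of fixed ones. By Lemma 3.1 the joint law is constant, and so is the law of every $\delta+\kappa\Delta$.

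*2 ⇒ 1.* For two parameter values, the polynomials $\kappa\mapsto\mathbf E(\delta+\kappa\Delta)^n$ agree at infinitely many points. So all mixed moments agree. Squared norms of Gaussian vectors have exponential moments, and hence these moments determine the joint law. ∎

## 4 Proof of Theorem 2.2

By Lemma 3.5, $r$ and $\tilde r$ have the same minimum $e_1$ and the same next critical value $e_2\le\infty$. For $y\in(e_1,e_2)$, the wells of height $y$ are labelled by the finitely many points of global minimum.

Among the wells of height $y$ of both models, choose one with the largest $\Phi_0$. Apply Lemma 3.5 to it, exchanging the models if necessary. Maximality forces $\rho=1$. So for every such $y$ there is a pair of wells, one from each model, with
$$\Phi(J_y)=\Phi(\tilde J_y).\tag{4.1}$$

One fixed pair of labels satisfies (4.1) for all $y\in(e_1,e_2)$, for the following reasons.

- If both drifts are analytic, some pair satisfies (4.1) for uncountably many $y$. Both sides are analytic in $y$, because the integrands in (3.4) are analytic and the discs are bounded by regular level curves of an analytic function.
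- If $S$ has one zero, then $e_2=\infty$. Two minimum points of $\tilde r$ would enclose a critical point of higher value, which is impossible. So there is only one pair, and its wells exhaust the line.

Lemma 3.6 with $e=e_1$ shows that the two wells have the same $N_{\pm1}$ on $(e_1,e_2)$. Their endpoints satisfy
$$(x_+-x_-)'=N_{-1},\qquad z^2=N_{-1}^2-4N_{-1}/N_1,\qquad\text{where }z=(x_++x_-)'.$$
The widths tend to zero as $y\downarrow e_1$, so they are equal for all $y$. Moreover $\tilde z^2=z^2$, where $z$ is analytic and $\tilde z$ is smooth. If $z\not\equiv0$, a change of the sign of $\tilde z/z$ at a zero of $z$ would make some derivative of $\tilde z$ jump. Hence $\tilde z\equiv z$ or $\tilde z\equiv-z$.

Consequently $\tilde x_\pm=x_\pm+m$ or $\tilde x_\pm=m-x_\mp$ for a constant $m$. That is, $\tilde r(x)=r(x-m)$ or $\tilde r(x)=r(m-x)$ on the union of the wells $\tilde J_y$. If $S$ has one zero, this union is $\mathbb R$. If both drifts are analytic, the identity extends to $\mathbb R$. The relation $S=-r'/r$ completes the proof. ∎

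## 5 Normalized Statistics

Following the idea of [10], one may try to restore the APF property by multiplying the statistics by functions of the estimator. This allows at most one additional parameter.

**Proposition 5.1.** *Suppose that the pair $\big(k_1(\hat\vartheta_T)\delta_T,\ k_2(\hat\vartheta_T)\Delta_T\big)$ is APF for some continuous positive functions $k_1,k_2$. Then*
$$S(\vartheta,x)=\frac1{b(\vartheta)}\,S_*\Big(\frac{x-m(\vartheta)}{b(\vartheta)}\Big)\tag{5.1}$$
*for some $S_*$, $m$ and $b>0$, and $d\le2$. Conversely, if (5.1) holds and $d=2$, the pair is APF with $k_1=b^{-1}$ and $k_2=b^{-3}$.*

**Proof.** Dilate a model by $\ell>0$, replacing $S(x)$ by $\ell^{-1}S(x/\ell)$ and each $\eta\in\mathcal N$ by $\eta(\cdot/\ell)$. A change of variables in the kernels shows that the law of $(\delta,\Delta)$ becomes that of $(\ell\delta,\ell^3\Delta)$.

By the consistency of $\hat\vartheta_T$, the normalized pair converges to $(k_1\delta,k_2\Delta)$. This has the law of the model dilated by $\ell=\sqrt{k_2/k_1}$, with $c=k_1/\ell$. Lemma 3.7 applies to these models and shows that the drifts $\ell^{-1}S(\vartheta,\cdot/\ell)$ are translates of one another. This is (5.1) with $b=1/\ell$.

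Under (5.1), the functions $m$ and $b$ are $C^1$, being smooth functions of the invariant mean and variance. With $z=(x-m)/b$,
$$\dot S=-b^{-2}\big[\dot m\,S_*'(z)+\dot b\,\big(S_*(z)+zS_*'(z)\big)\big].$$
So $d\le2$. If $d=2$, the components of $\dot S$ span both functions of $z$ in the brackets. The models are then shifts and dilations of a single one, and the converse follows. ∎

## 6 Examples

Take the Ornstein–Uhlenbeck hypothesis $S(\vartheta,x)=-(x-\vartheta)$ considered in [11]. By Theorem 2.2, any drift satisfying our conditions that gives the same joint limit law is itself of the form $-(x-m)$.

For the two-parameter drift $-\beta(x-\alpha)$, Theorem 2.1 shows that $(\delta_T,\Delta_T)$ is not APF. Proposition 5.1 shows that $(\hat\beta_T^{1/2}\delta_T,\ \hat\beta_T^{3/2}\Delta_T)$ is APF.

Finally, take $S(\vartheta,x)=\vartheta x-x^3$ with $\vartheta$ in a bounded interval. If (5.1) held, the coefficient of $x^3$ would force $b$ to be constant, and the coefficient of $x^2$ would then force $m$ to be constant. This is impossible, so no continuous normalization makes the pair APF for this family.
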